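# Sequential unconstrained minimization with errors: exact worst-case bounds on the objective values

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative methods used in inverse problems are seldom executed exactly. Byrne's convergence theorem for the class of sequential unconstrained minimization algorithms (SUMMA) assumes that they are. We determine how much error the theorem can absorb. Let $f$ be bounded below on a set $D$, let $\lambda_k>0$ be step sizes and $\epsilon_k\geqslant0$ tolerances, and put $G_k=\lambda_kf+g_k$. We assume that the iterates $x^k\in D$ and the auxiliary functions $g_k$ satisfy $g_{k+1}(x^k)=0$ and

$$0\leqslant g_{k+1}(x)\leqslant G_k(x)-G_k(x^k)+\epsilon_k,$$

for $x$ in $D$. We prove that, for all $z$ in $D$ and all weights $w_k\geqslant 0$,

$$\sum_{k=1}^n w_k(f(x^k)-f(z))\leqslant g_1(z)w_1^*+\sum_{k=1}^n\epsilon_kw_k^*,\qquad w_k^*=\max_{k\leqslant l\leqslant n}\frac{w_k+\cdots+w_l}{\lambda_k+\cdots+\lambda_l}.$$

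This is the exact worst case over the class, for every choice of weights, steps and tolerances. It is also the worst case for entropic proximal minimization in dimension $n+1$. The values $f(x^k)$ converge to $\inf_Df$ for every member of the class if and only if

$$\sum_k\lambda_k=+\infty\qquad\text{and}\qquad\sum_{k=1}^n\frac{\epsilon_k}{\lambda_k+\cdots+\lambda_n}\to0.$$

For unit steps and nonincreasing tolerances this means $\epsilon_k=o(1/\log k)$. In that case the condition is already necessary for one fixed problem in the plane, solved by proximal minimization with a logarithmic barrier. For unit steps and a minimizer in $D$, tolerances in $\ell^p$, $1<p<\infty$, produce objective gaps in $\ell^p$, with best constant $p$.

## 1. Introduction

An image is often reconstructed by minimizing a measure of misfit over the vectors that obey known constraints. The minimization is broken into a sequence of simpler problems, and each of these is solved only approximately. An inner iteration may be stopped early, a gradient may be estimated, or the data may still be arriving. We then need to know how accurate the individual steps must be.

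Byrne [1] identified a single inequality behind many such methods. In his SUMMA class, $x^k$ minimizes $G_k=f+g_k$, and

$$0\leqslant g_{k+1}(x)\leqslant G_k(x)-G_k(x^k). \tag{1.1}$$

His main theorem ([1], theorem 6.1) says that $f(x^k)$ converges to the constrained minimum. The iterates converge if the level sets are bounded and the minimizer is unique ([1], theorem 6.2). The class contains barrier- and penalty-function methods, the proximal minimization algorithm (PMA), and the simultaneous multiplicative algebraic reconstruction technique (SMART).

We allow step sizes and errors. With $G_k=\lambda_kf+g_k$, we replace (1.1) by

$$0\leqslant g_{k+1}(x)\leqslant G_k(x)-G_k(x^k)+\epsilon_k,\qquad g_{k+1}(x^k)=0, \tag{1.2}$$

and call the resulting class *inexact SUMMA*. Here $x^k$ minimizes $G_k$ only to within $\epsilon_k$. The choice $\lambda_k=1$, $\epsilon_k=0$ gives back SUMMA. With errors present, the values $f(x^k)$ need not decrease.

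Our main results are theorems 4.1 and 5.1. Together they give the worst case of every nonnegative combination of the objective gaps, in terms of the one-sided Hardy–Littlewood maximal function of the weights. Theorem 5.2 then replaces Byrne's theorem by a necessary and sufficient condition on the steps and tolerances.

Upper bounds for certain weights, notably those that select the last iterate, are known from work on subgradient methods [5, 14, 15, 17]. From that work we borrow the idea of using earlier iterates as comparison points. To our knowledge, the bound for arbitrary weights, its exactness, the necessity of the convergence condition and the example in the plane are new. Section 8 gives a fuller comparison.

Two algorithms are described first, to show how (1.2) arises. The general theorems and their converses follow. We then revisit the two algorithms, and find that the worst case of the whole class already occurs within the PMA.

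## 2. The proximal minimization algorithm (I)

Let $f$ and $h$ be convex and finite on a convex set $D\subseteq\mathbb R^J$, with the kernel $h$ differentiable at each iterate. The Bregman distance of $h$ is

$$D_h(x,z)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle.$$

The exact PMA [3] takes for $x^k$ a minimizer over $D$ of $\lambda_kf(x)+D_h(x,x^{k-1})$.

### 2.1. Inexact steps

We call $\{x^k\}\subseteq D$ an *inexact PMA sequence* if

$$\lambda_k(f(x)-f(x^k))+\langle\nabla h(x^k)-\nabla h(x^{k-1}),x-x^k\rangle\geqslant-\epsilon_k, \tag{2.1}$$

for all $x$ in $D$ and $k\geqslant1$. Equivalently, $\nabla h(x^{k-1})-\nabla h(x^k)$ is an $\epsilon_k$-subgradient of $\lambda_kf$ at $x^k$, where $f$ is taken to be $+\infty$ outside $D$. Up to the scaling of $\epsilon_k$, this is the criterion studied by Kiwiel [10] and Teboulle [18].

### 2.2. An illustration

Let $D$ be closed and let $f$ have Lipschitz constant $K$. The projected subgradient method takes a subgradient $v$ at $x^{k-1}\in D$, with $\|v\|\leqslant K$, and projects $x^{k-1}-\lambda_kv$ onto $D$ to get $x^k$. Then $\|x^k-x^{k-1}\|\leqslant K\lambda_k$, and for $x$ in $D$ we have

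$$f(x)-f(x^k)\geqslant\langle v,x-x^k\rangle-2K^2\lambda_k,\qquad\langle x^k-x^{k-1}+\lambda_kv,x-x^k\rangle\geqslant0.$$

Thus (2.1) holds with $h(x)=\frac12\|x\|^2$ and $\epsilon_k=2K^2\lambda_k^2$.

## 3. The simultaneous MART (I)

The kernel $h(x)=\sum_jx_j\log x_j$ gives the Kullback–Leibler distance

$$\mathrm{KL}(x,z)=\sum_j\left(x_j\log\frac{x_j}{z_j}+z_j-x_j\right).$$

Let $P$ be a nonnegative matrix with unit column sums and no zero row, and let $y$ be a positive vector. The SMART is designed to minimize $f(x)=\mathrm{KL}(Px,y)$ over $x\geqslant0$. Suppose that only a positive estimate $y^k$ of $y$ is available at step $k$. Starting from a positive $x^0$, we compute

$$x_j^k=x_j^{k-1}\exp\left(\sum_iP_{ij}\log\frac{y_i^k}{(Px^{k-1})_i}\right). \tag{3.1}$$

When $y^k$ is an average of $k$ measurements, its error is typically of order $k^{-1/2}$, and so is not summable.

## 4. Convergence theorems for inexact SUMMA

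Fix $\lambda_k>0$ and $\epsilon_k\geqslant0$, for $k=1,2,\ldots$, and write

$$\Lambda_{k,l}=\lambda_k+\cdots+\lambda_l,\qquad\Lambda_n=\Lambda_{1,n}.$$

We call $\{x^k\}$ an *inexact SUMMA sequence* if there are functions $g_k$ for which the following hold.

**Assumption 1.** The function $f$ is real-valued on a set $D$ containing every $x^k$, and $\beta=\inf_Df$ is finite.

**Assumption 2.** Each $g_k$ maps $D$ into $[0,+\infty)$, and $g_{k+1}(x^k)=0$ for $k\geqslant1$.

**Assumption 3.** With $G_k=\lambda_kf+g_k$, we have $g_{k+1}(x)\leqslant G_k(x)-G_k(x^k)+\epsilon_k$, for $x$ in $D$ and $k\geqslant1$.

No convexity or topology is involved. In the setting of [1], we discard the points of $D$ at which $f$ is infinite, and continuity makes $\beta$ the minimum of $f$ over $\overline D$.

Given $z$ in $D$, we put

$$a_0=0,\quad a_k=f(x^k)-f(z),\qquad e_1=\epsilon_1+g_1(z),\quad e_k=\epsilon_k\ \ (k\geqslant2). \tag{4.1}$$

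**Lemma 4.1.** *For $0\leqslant j<l$,*

$$\sum_{k=j+1}^l(\lambda_ka_k-e_k)\leqslant\Lambda_{j+1,l}\,a_j. \tag{4.2}$$

**Proof.** Since $g_k(x^k)\geqslant0$, assumption 3 gives

$$\lambda_k(f(x^k)-f(x))-\epsilon_k\leqslant g_k(x)-g_{k+1}(x). \tag{4.3}$$

Sum from $k=j+1$ to $l$, and use $g_{l+1}\geqslant0$. If $j=0$, take $x=z$. If $j\geqslant1$, take $x=x^j$, for which $g_{j+1}(x)=0$. □

Now fix $n$ and weights $w_1,\ldots,w_n\geqslant0$. Their *one-sided maximal function* is

$$w_k^*=\max_{k\leqslant l\leqslant n}\frac{w_k+\cdots+w_l}{\Lambda_{k,l}}. \tag{4.4}$$

For $s\geqslant0$, let $I_s=\{k\,|\,1\leqslant k\leqslant n,\ w_k^*>s\}$. We shall apply (4.2) on each maximal run of consecutive indices in $I_s$, and then integrate over $s$.

For $0\leqslant k\leqslant n$, let $L_k(s)=0$ if $k+1$ is not in $I_s$. Otherwise, let $L_k(s)=\Lambda_{k+1,l}$, where $l$ is the largest index such that $k+1,\ldots,l$ all lie in $I_s$.

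**Lemma 4.2.** *For $1\leqslant k\leqslant n$,*

$$\int_{w_k^*}^\infty L_k(s)\,ds=\lambda_kw_k^*-w_k. \tag{4.5}$$

**Proof.** With an empty sum read as zero, define

$$\phi_k(s)=\max_{k\leqslant l\leqslant n}\sum_{i=k+1}^l(w_i-s\lambda_i).$$

For $k\geqslant1$, the function

$$\psi_k(s)=w_k-s\lambda_k+\phi_k(s)=\max_{k\leqslant l\leqslant n}\sum_{i=k}^l(w_i-s\lambda_i)$$

is strictly decreasing and vanishes at $s=w_k^*$. Hence

$$\phi_k(w_k^*)=\lambda_kw_k^*-w_k. \tag{4.6}$$

We also have $\phi_{k-1}=\max\{\psi_k,0\}$.

We show, by downward induction on $k$, that $\int_s^\infty L_k(t)\,dt=\phi_k(s)$ for all $s\geqslant0$. For $k=n$ both sides vanish. Suppose that the identity holds for $k$. By definition, $L_{k-1}(t)$ equals $\lambda_k+L_k(t)$ for $t<w_k^*$, and equals zero otherwise. If $s\geqslant w_k^*$, both sides of the identity for $k-1$ are therefore zero. If $s<w_k^*$, then (4.6) gives

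$$\int_s^\infty L_{k-1}(t)\,dt=\lambda_k(w_k^*-s)+\phi_k(s)-\phi_k(w_k^*)=\psi_k(s)=\phi_{k-1}(s).$$

This completes the induction. Taking $s=w_k^*$ and using (4.6), we obtain (4.5). □

**Theorem 4.1.** *Every inexact SUMMA sequence satisfies*

$$\sum_{k=1}^nw_k(f(x^k)-f(z))\leqslant g_1(z)w_1^*+\sum_{k=1}^n\epsilon_kw_k^*, \tag{4.7}$$

*for all $z$ in $D$, all $n$, and all $w_1,\ldots,w_n\geqslant0$.*

**Proof.** Each maximal run in $I_s$ has the form $\{j+1,\ldots,l\}$, with $j$ not in $I_s$ and $\Lambda_{j+1,l}=L_j(s)$. For every other $j$ outside $I_s$ we have $L_j(s)=0$. Adding the inequalities (4.2) for these runs, and recalling that $a_0=0$, we get

$$\sum_{k\in I_s}(\lambda_ka_k-e_k)\leqslant\sum_{1\leqslant k\leqslant n,\ k\notin I_s}L_k(s)a_k.$$

Integrate over $s\geqslant0$. Since $k$ is in $I_s$ exactly when $s<w_k^*$, lemma 4.2 yields

$$\sum_{k=1}^nw_k^*(\lambda_ka_k-e_k)\leqslant\sum_{k=1}^n(\lambda_kw_k^*-w_k)a_k.$$

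The terms $\lambda_kw_k^*a_k$ cancel, leaving $\sum w_ka_k\leqslant\sum e_kw_k^*$. □

The behavior of the last iterate is governed by the numbers

$$B_n=\sum_{k=1}^n\frac{\epsilon_k}{\Lambda_{k,n}}. \tag{4.8}$$

**Theorem 4.2.** *For every inexact SUMMA sequence and every $z$ in $D$,*

$$f(x^n)\leqslant f(z)+\frac{g_1(z)}{\Lambda_n}+B_n. \tag{4.9}$$

*If $\Lambda_n\to+\infty$, then $\limsup f(x^n)\leqslant\beta+\limsup B_n$. If also $B_n\to0$, then $f(x^n)\to\beta$.*

**Proof.** Take $w_n=1$ and all other weights zero, so that $w_k^*=1/\Lambda_{k,n}$. This gives (4.9). Let $n\to+\infty$, and then take the infimum over $z$. □

**Corollary 4.1.** *Let $D\subseteq\mathbb R^J$, and let $f$ be continuous on $C=\overline D$, with bounded level sets there. If $\Lambda_n\to+\infty$ and $B_n\to0$, then $\{x^k\}$ is bounded and each cluster point minimizes $f$ over $C$. If the minimizer is unique, the sequence converges to it.*

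**Proof.** The values $f(x^k)$ converge to $\beta=\min_Cf$, so the iterates lie in one level set. The remaining assertions follow from continuity. □

For $\lambda_k=1$ and $\epsilon_k=0$, these two statements contain theorems 6.1 and 6.2 of [1]. The condition $B_n\to0$ takes a simple form for monotone tolerances.

**Proposition 4.1.** *If $\lambda_k=1$ and $\{\epsilon_k\}$ is nonincreasing, then $\limsup B_n=\limsup\epsilon_n\log n$.*

**Proof.** Splitting the sum at $n/2$, we have

$$\epsilon_n\log n\leqslant B_n\leqslant\frac2n\sum_{k\leqslant n/2}\epsilon_k+\epsilon_{\lceil n/2\rceil}(1+\log n). \tag{4.10}$$

If $\limsup\epsilon_n\log n$ is infinite, the first inequality suffices. Otherwise $\epsilon_k\to0$, so the first term on the right tends to zero, and the result follows. □

Other weights give information about all the iterates at once. Since (4.7) holds for all weights simultaneously, we may choose them to depend on the sequence. We write $t^+=\max\{t,0\}$ and $\|b\|_p=(\sum_k\lambda_k|b_k|^p)^{1/p}$.

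**Corollary 4.2.** *For $1<p<\infty$, in the notation of (4.1),*

$$\|a^+\|_p\leqslant p\,\|e/\lambda\|_p. \tag{4.11}$$

*In particular, if $\lambda_k=1$, $f$ has a minimizer in $D$, and $\sum\epsilon_k^p<+\infty$, then $\sum(f(x^k)-\beta)^p<+\infty$.*

**Proof.** Restrict the sums to $k\leqslant n$. Let $q=p/(p-1)$ and $w_k=\lambda_k(a_k^+)^{p-1}$. By theorem 4.1, Hölder's inequality and lemma A.2,

$$\|a^+\|_p^p\leqslant\|e/\lambda\|_p\|w^*\|_q\leqslant p\,\|e/\lambda\|_p\|a^+\|_p^{p-1}.$$

This gives (4.11) for the truncated sums. Now let $n\to+\infty$. □

For a set $A$ of indices, let $\lambda(A)=\sum_{k\in A}\lambda_k$.

**Corollary 4.3.** *Suppose that $\epsilon_k\leqslant\delta\lambda_k$ for all $k$, where $\delta>0$. If $A\subseteq\{1,\ldots,n\}$ and $\lambda(A)=\alpha\Lambda_n>0$, then, for $z$ in $D$,*

$$\frac1{\lambda(A)}\sum_{k\in A}\lambda_k(f(x^k)-f(z))\leqslant\frac{g_1(z)}{\alpha\Lambda_n}+\delta\left(1+\log\frac1\alpha\right). \tag{4.12}$$

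*If $\Lambda_n\to+\infty$, then, for each $r\geqslant1$,*

$$\limsup_n\frac{\lambda(\{k\leqslant n\,|\,f(x^k)>\beta+r\delta\})}{\Lambda_n}\leqslant\exp(1-r). \tag{4.13}$$

**Proof.** Let $w_k=\lambda_k$ on $A$ and $w_k=0$ elsewhere. Then $w_k^*\leqslant1$, and lemma A.1 gives

$$\sum_k\lambda_kw_k^*=\int_0^1\lambda(I_s)\,ds\leqslant\int_0^1\min\left\{\Lambda_n,\frac{\lambda(A)}s\right\}ds=\lambda(A)\left(1+\log\frac1\alpha\right).$$

So (4.12) follows from (4.7).

Suppose that the ratio in (4.13) tends to $\alpha>0$ along a subsequence. Then (4.12) gives $\beta+r\delta-f(z)\leqslant\delta(1-\log\alpha)$, for every $z$ in $D$. Hence $\alpha\leqslant\exp(1-r)$. □

## 5. A converse and the worst case

Lemma 4.1 retains all the information in our assumptions, in the following sense.

**Proposition 5.1.** *Let assumption 1 hold. Then $\{x^k\}$ is an inexact SUMMA sequence if and only if*

$$\sum_{k=j+1}^l\left[\lambda_k(f(x^k)-f(x^j))-\epsilon_k\right]\leqslant0,\qquad\text{for }1\leqslant j<l, \tag{5.1}$$

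*and*

$$\sup_l\sum_{k=1}^l\left[\lambda_k(f(x^k)-f(z))-\epsilon_k\right]<+\infty,\qquad\text{for each }z\in D. \tag{5.2}$$

**Proof.** Necessity is lemma 4.1. For sufficiency, define

$$g_k(x)=\sup_{l\geqslant k-1}\sum_{i=k}^l\left[\lambda_i(f(x^i)-f(x))-\epsilon_i\right]. \tag{5.3}$$

This is nonnegative, because the empty sum is included, and finite, by (5.2). From (5.1) we have $g_{k+1}(x^k)=0$. The definition also gives

$$g_k(x)=\left(\lambda_k(f(x^k)-f(x))-\epsilon_k+g_{k+1}(x)\right)^+.$$

Consequently $g_k(x^k)=0$, and

$$g_{k+1}(x)\leqslant\lambda_kf(x)+g_k(x)-\lambda_kf(x^k)+\epsilon_k=G_k(x)-G_k(x^k)+\epsilon_k.\qquad\square$$

### 5.1. Extremal sequences

An error of size $e$ can raise the objective by $e/T$ over steps of total length $T$, and the effects of different errors can be added. We make this precise for

$$D=[0,+\infty),\qquad f(x)=x. \tag{5.4}$$

Fix $\Gamma\geqslant0$, and in this section let $e_1=\epsilon_1+\Gamma$ and $e_k=\epsilon_k$ for $k\geqslant2$. For each $k$, choose an integer $l_k\geqslant k$, the last step at which the $k$th error will be felt. Put

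$$x^j=\sum_{k:\ k\leqslant j\leqslant l_k}\frac{e_k}{\Lambda_{k,l_k}}. \tag{5.5}$$

**Lemma 5.1.** *The sequence (5.5) is an inexact SUMMA sequence for (5.4), with continuous convex functions $g_k$ and $g_1(0)\leqslant\Gamma$.*

**Proof.** Fix $k$. For $i\geqslant0$, let $b_i=e_k/\Lambda_{k,l_k}$ if $k\leqslant i\leqslant l_k$, and $b_i=0$ otherwise. Consider $\sum_{i=j+1}^l\lambda_i(b_i-b_j)$, where $0\leqslant j<l$. This sum is zero if $l<k$, and at most $e_k$ if $j<k\leqslant l$. If $j\geqslant k$, it is nonpositive, because $b_i$ does not increase for $i\geqslant k$.

Adding over $k$, with $x^0=0$, we obtain

$$\sum_{i=j+1}^l\lambda_i(x^i-x^j)\leqslant\sum_{k=j+1}^le_k.$$

For $j\geqslant1$ this is (5.1). For $j=0$ it gives (5.2), and shows that the function $g_1$ in (5.3) has $g_1(0)\leqslant\Gamma$. Each $g_k$ is a finite-valued supremum of affine functions on $[0,+\infty)$, so it is convex and continuous there. □

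**Theorem 5.1.** *Fix the steps, the tolerances, $\Gamma\geqslant0$ and $w_1,\ldots,w_n\geqslant0$. Over all problems, all inexact SUMMA sequences and all $z$ with $g_1(z)\leqslant\Gamma$, the maximum of $\sum_{k=1}^nw_k(f(x^k)-f(z))$ is*

$$\Gamma w_1^*+\sum_{k=1}^n\epsilon_kw_k^*. \tag{5.6}$$

*It is attained for problem (5.4), with $z=0$ and convex $g_k$.*

**Proof.** Theorem 4.1 gives the upper bound. For $k\leqslant n$, let $l_k$ attain the maximum in (4.4), and let $l_k=k$ for $k>n$. The sequence (5.5) then satisfies

$$\sum_{j=1}^nw_jx^j=\sum_{k=1}^ne_k\frac{w_k+\cdots+w_{l_k}}{\Lambda_{k,l_k}}=\sum_{k=1}^ne_kw_k^*.\qquad\square$$

**Theorem 5.2.** *Fix the steps and the tolerances. Every inexact SUMMA sequence, for every problem, satisfies $f(x^n)\to\beta$ if and only if $\Lambda_n\to+\infty$ and $B_n\to0$. Whenever $\Lambda_n\to+\infty$, some inexact SUMMA sequence for (5.4) has*

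$$\limsup(f(x^n)-\beta)=\limsup B_n.$$

**Proof.** Sufficiency is theorem 4.2. If $\{\Lambda_n\}$ is bounded, the constant sequence $x^k=1$ satisfies (5.1) and (5.2) for problem (5.4), and its values do not tend to $\beta=0$.

Let $\Lambda_n\to+\infty$. We can choose $0=n_0<n_1<\cdots$ such that $B_{n_i}\to\limsup B_n$ and

$$\sum_{k\leqslant n_{i-1}}\frac{\epsilon_k}{\Lambda_{k,n_i}}\leqslant\frac1i.$$

Take $\Gamma=0$, and $l_k=n_i$ for $n_{i-1}<k\leqslant n_i$. Then (5.5) gives $x^{n_i}\geqslant B_{n_i}-1/i$. Together with theorem 4.2, this proves the last assertion, and so the necessity of $B_n\to0$. □

### 5.2. The constants in the corollaries

Let $\lambda_k=1$ and $\Gamma=0$. For $k\leqslant n$, take $\epsilon_k=(n-k+1)^{-1/p}$ and $l_k=n$, and let the later tolerances be zero. For $1\leqslant m\leqslant n$, we have

$$x^{n-m+1}=\sum_{i=m}^ni^{-1-1/p}\geqslant p\,(m^{-1/p}-n^{-1/p}).$$

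By Minkowski's inequality, $\|x\|_p\geqslant p(\|\epsilon\|_p-1)$. Since $\|\epsilon\|_p\to+\infty$ with $n$, the constant $p$ in (4.11) cannot be lowered.

Next take $\epsilon_k=\delta$, $0<\alpha<1$ and $m=\lfloor\alpha n\rfloor$. Let $l_k=n$ for $k\leqslant n-m$, and $l_k=k$ otherwise. Then $x^{n-m+1},\ldots,x^n$ all equal $\delta(1+\sum_{i=m+1}^n1/i)$, which tends to $\delta(1-\log\alpha)$. So the second term in (4.12) is asymptotically exact.

If $\alpha<\exp(1-r)$, these $m$ values exceed $r\delta$ for large $n$. Repeating the construction on consecutive blocks of rapidly growing length makes the left side of (4.13) at least $\alpha$. The bound $\exp(1-r)$ is therefore also best possible.

## 6. The proximal minimization algorithm (II)

Put $g_k(x)=D_h(x,x^{k-1})$. Expanding the Bregman distances shows that the left side of (2.1) equals $G_k(x)-G_k(x^k)-g_{k+1}(x)$. Thus (2.1) is precisely assumption 3, and section 4 applies whenever $f$ is bounded below.

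The functions (5.3) were constructed to fit a given sequence. We show now that standard kernels exhibit the same behavior.

### 6.1. The entropy kernel

Fix the data of theorem 5.1, and let $l_1,\ldots,l_n$ attain the maxima in (4.4). We use coordinates indexed by $i=0,\ldots,n$, with the conventions $\epsilon_0=\Gamma$, $\lambda_0=0$ and $l_0=l_1$. For $\mu>0$ and $0<\theta<1$, let

$$D=[0,\mu]^{n+1},\qquad f(x)=\sum_{i=0}^nc_i\left(1-\frac{x_i}\mu\right),\qquad c_i=\frac{\theta\epsilon_i}{\Lambda_{i,l_i}}.$$

The vector $\hat x=(\mu,\ldots,\mu)$ is a minimizer, and $f(\hat x)=0$. For $k\geqslant0$, define

$$x_i^k=\mu\exp(-t_i^k/\mu),\qquad t_i^k=\begin{cases}0,&k<i,\\(\epsilon_i-c_i\Lambda_{i,k})^+,&k\geqslant i.\end{cases}$$

The error at step $i$ drives the $i$th entry close to zero, and the later steps gradually restore it. Initially, $\mathrm{KL}(\hat x,x^0)=\Gamma+x_0^0-\mu\leqslant\Gamma$.

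For $k\geqslant1$, the left side of (2.1) is

$$\sum_{i=0}^nd_i^k\,\frac{x_i^k-x_i}\mu,\qquad\text{where }d_i^k=\lambda_kc_i+t_i^k-t_i^{k-1}.$$

If $i\neq k$, then $t_i^k=(t_i^{k-1}-\lambda_kc_i)^+$. So $d_i^k\geqslant0$, and $d_i^k$ can be positive only when $t_i^k=0$, that is, when $x_i^k=\mu$. The $i$th term is therefore nonnegative on $D$. If $i=k$, then $d_i^k=\epsilon_k$, and the term is at least $-\epsilon_k$. Hence (2.1) holds.

For $i\leqslant k\leqslant l_i$ we have $t_i^k\geqslant(1-\theta)\epsilon_i$, so that $c_i(1-x_i^k/\mu)\to c_i$ as $\mu\to0$. All terms of $f$ are nonnegative on $D$, and it follows that

$$\liminf_{\mu\to0}\sum_{k=1}^nw_kf(x^k)\geqslant\theta\left(\Gamma w_1^*+\sum_{k=1}^n\epsilon_kw_k^*\right).$$

Letting $\theta\to1$ and recalling theorem 4.1, we arrive at the next theorem.

**Theorem 6.1.** *Fix the data of theorem 5.1. Consider affine functions $f$ on boxes $[0,\mu]^{n+1}$, their minimizers $\hat x$, and inexact PMA sequences for the entropy kernel with $\mathrm{KL}(\hat x,x^0)\leqslant\Gamma$. The supremum of $\sum_{k=1}^nw_k(f(x^k)-f(\hat x))$ over these is the quantity (5.6).*

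### 6.2. A logarithmic barrier in the plane

In theorem 6.1 the problem and the dimension vary with $n$. We now fix both. Let $x=(u,v)$, and

$$D=\{(u,v)\,|\,v>u^2\},\qquad f(u,v)=v,\qquad h(u,v)=-\log(v-u^2),\qquad\lambda_k=1. \tag{6.1}$$

On $\overline D$ the function $f$ has compact level sets, and its only minimizer is the origin.

Write $x^k=(u_k,u_k^2+1/T_k)$, with $T_k>0$. Then $\nabla h(x^k)=T_k(2u_k,-1)$. We describe the $k$th step by the two numbers

$$W_k=T_{k-1}+1-T_k,\qquad b_k=(T_{k-1}+1)u_k-T_{k-1}u_{k-1}. \tag{6.2}$$

The left side of (2.1) is

$$2(T_ku_k-T_{k-1}u_{k-1})(u-u_k)+W_k\left(v-u_k^2-\frac1{T_k}\right),$$

which can be rewritten as

$$W_k(v-u^2)+W_k(u-u_k)^2+2b_k(u-u_k)-\frac{W_k}{T_k}.$$

The exact step has $W_k=b_k=0$. It increases $T$ by one and preserves the sign of $u$. A step with $W_k>0$ satisfies (2.1) provided that

$$\frac{b_k^2}{W_k}+\frac{W_k}{T_k}\leqslant\epsilon_k. \tag{6.3}$$

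**Lemma 6.1.** *Let $\{\epsilon_k\}$ be nonincreasing and $0<\gamma'<\limsup\epsilon_k\log k$. Any finite inexact PMA sequence for (6.1) whose last point has $u\geqslant0$ can be continued, in finitely many steps, to a point with $u>\sqrt{\gamma'/3}$.*

**Proof.** There are arbitrarily large $n$ with $\epsilon_n\log n\geqslant\gamma'$. For such an $n$, put $M=\log n$, so that $\epsilon_k\geqslant\gamma'/M$ for all $k\leqslant n$. Let $b=\sqrt{0.9\gamma'}$.

First take exact steps until $n/4\leqslant T<n/4+1$. Then take steps with

$$T_k=T_{k-1}-M,\qquad b_k=b,$$

for as long as the new value $T_k$ is at least $M^3$. The first phase has at most $n/4+1$ steps, and the second at most $(n/4+1)/M$. For large $n$, both are therefore complete before step $n$.

In the second phase $W_k=M+1$. For large $n$, the left side of (6.3) is then at most $0.9\gamma'/M+2/M^2\leqslant\gamma'/M$. So all these steps satisfy (2.1).

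By (6.2), each step of the second phase gives

$$b-u_k=\left(1-\frac1{T_{k-1}+1}\right)(b-u_{k-1}).$$

This phase begins with $u\geqslant0$. It therefore ends with $u\geqslant b(1-\exp(-S))$, where $S$ is the sum of $1/(T_{k-1}+1)$ over its steps. The numbers $T_{k-1}$ descend, in increments of $M$, from at least $n/4$ to less than $M^3+2M$. Comparison with an integral gives

$$S\geqslant\frac1M\log\frac{n/4}{M^3+2M+1},$$

and the right side tends to one as $n\to+\infty$. Since $0.9(1-\exp(-1))^2>1/3$, the assertion holds once $n$ is large enough. □

**Theorem 6.2.** *Let $\{\epsilon_k\}$ be nonincreasing, and let $\gamma=\limsup\epsilon_k\log k\in[0,+\infty]$. Every inexact PMA sequence for (6.1) has $\limsup f(x^k)\leqslant\gamma$, and at least one has $\limsup f(x^k)\geqslant\gamma/3$. All such sequences converge to the minimizer if and only if $\epsilon_k=o(1/\log k)$.*

**Proof.** The upper bound follows from theorem 4.2 and proposition 4.1. If $\gamma=0$, corollary 4.1 gives convergence to the origin, and the lower bound is trivial. If $\gamma>0$, start at $x^0=(0,1)$ and apply lemma 6.1 repeatedly, with $\gamma'$ increasing to $\gamma$. Since $f(x^k)>u_k^2$, the resulting sequence has $\limsup f(x^k)\geqslant\gamma/3$. □

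In particular, any constant positive tolerance permits unbounded iterates in this problem.

## 7. The simultaneous MART (II)

Consider the iteration (3.1), with $\{y^k\}$ bounded, and let

$$\eta_k=\max_i|\log(y_i^k/y_i)|.$$

Let $\hat x$ be a nonnegative minimizer of $f$. Choose $\rho$ no smaller than $\sum_j\hat x_j$ and no smaller than any of the sums $\sum_iy_i^k$. Jensen's inequality, applied to (3.1), gives $\sum_jx_j^k\leqslant\sum_iy_i^k$. So $\hat x$ and all $x^k$, $k\geqslant1$, lie in $D=\{x\geqslant0\,|\,\sum_jx_j\leqslant\rho\}$.

As in [1], we take $\lambda_k=1$ and

$$g_k(x)=\mathrm{KL}(x,x^{k-1})-\mathrm{KL}(Px,Px^{k-1}),$$

which is nonnegative by the log-sum inequality. The function $G_k$ differs from $\sum_jx_j\log x_j$ by an affine function. By (3.1), its gradient at $x^k$ has entries $\xi_j^k=\sum_iP_{ij}\log(y_i^k/y_i)$, and $|\xi_j^k|\leqslant\eta_k$. For $x$ in $D$, therefore,

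$$G_k(x)-G_k(x^k)=\mathrm{KL}(x,x^k)+\langle\xi^k,x-x^k\rangle\geqslant g_{k+1}(x)-2\rho\eta_k.$$

Assumptions 1–3 hold with $\epsilon_k=2\rho\eta_k$. Theorem 4.2 and corollary 4.2 now give bounds with no explicit dependence on the size or conditioning of $P$.

**Theorem 7.1.** *For the iteration (3.1) with $\{y^k\}$ bounded, and with $\hat x$, $\rho$ and $\eta_k$ as above,*

$$f(x^n)-f(\hat x)\leqslant\frac{\mathrm{KL}(\hat x,x^0)}n+2\rho\sum_{k=1}^n\frac{\eta_k}{n-k+1}.$$

*For $1<p<\infty$,*

$$\left(\sum_{k\geqslant1}(f(x^k)-f(\hat x))^p\right)^{1/p}\leqslant p\left(\mathrm{KL}(\hat x,x^0)+2\rho\|\eta\|_p\right).$$

## 8. Related work

### 8.1. Exact steps

The SUMMA2 class, described by Byrne and Lee [2], extends the conclusion of [1] to further algorithms, including the expectation maximization maximum likelihood algorithm. Lange *et al* [12] discuss SUMMA within the theory of majorization-minimization.

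For exact steps, the term $g_1(z)/\Lambda_n$ in (4.9) is familiar. Chen and Teboulle [4] obtained it for the PMA, and Léger and Aubin-Frankowski [13] obtained $O(1/n)$ rates for alternating minimization under the five-point property. De Marchi, Malitsky and Taylor [6] have recently given rates for logarithmic barrier kernels when the solution is on the boundary. The worst cases of Bregman methods found by Dragomir *et al* [7] are approached through degenerate limits, as ours is in section 6.1.

### 8.2. Inexact proximal steps

Inexact Bregman proximal methods are studied in [10, 18, 19]. The customary treatment of the last iterate combines an averaged estimate with approximate descent. For unit steps, it leads to the error term $\frac1n\sum_{k\leqslant n}k\epsilon_k$ in place of $B_n$. For nonincreasing tolerances, that term tends to zero only if $\epsilon_k=o(1/k)$.

### 8.3. Last iterates and averages

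Comparison with earlier iterates was used by Zhang [21] and by Shamir and Zhang [17], who also bound averages over a final segment of the iterates. Lin *et al* [14] formulated the argument for modified Fejér sequences in Hilbert space, with errors. Weighted versions appear in [5] and, for mirror descent, in [15]. Inequality (4.9) is the SUMMA form of these estimates, and we do not claim it as a new technique. Theorem 4.1 extends them to all weights, so that (4.12), for instance, covers arbitrary sets of iterates.

For the subgradient method, Harvey *et al* [9] showed that the last iterate can lose a logarithmic factor, and Zamani and Glineur [20] found exact worst-case rates. Their examples use a dimension that grows with the number of steps. Kornowski and Shamir [11] give lower bounds for general step-size schedules. Theorem 5.1 concerns a broader error model and is exact for every schedule and every weighting. Theorem 6.2 exhibits the logarithm in a single two-dimensional problem.

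### 8.4. The scope of the necessity statements

Theorem 5.2 is a statement about the whole class, and a particular algorithm may tolerate more. Suppose that $\lambda_k=1$, that $\hat x\in D$ is a minimizer, and that along any subsequence $g_{k+1}(\hat x)\to0$ exactly when $f(x^k)\to\beta$. A standard stability argument then shows that $\epsilon_k\to0$ suffices.

Indeed, given $\tau>0$, there is $\eta>0$ such that $g_{k+1}(\hat x)\leqslant\tau$ for all large $k$ with $f(x^k)\leqslant\beta+\eta$. For the other large $k$, (4.3) gives $g_{k+1}(\hat x)\leqslant g_k(\hat x)-\eta/2$. Hence $g_k(\hat x)\to0$, and so $f(x^k)\to\beta$. This argument gives no rate, and it does not apply to (6.1), where the minimizer is outside $D$.

Uniqueness cannot be removed from corollary 4.1 when $\sum\epsilon_k=+\infty$. Take $f=0$, $D=[0,1]$ and $h(x)=x^2/2$. Every sequence in $D$ with $|x^k-x^{k-1}|\leqslant\epsilon_k$ satisfies (2.1), and such a sequence can oscillate indefinitely.

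## 9. Computation

Let $\lambda_k=1$ and $\epsilon_k=k^{-r}$, and suppose that $f$ has a minimizer in $D$. By (4.9) and (4.10), the last iterate has gap $O(n^{-r}\log n)$ for $0<r\leqslant1$. It keeps the error-free rate $O(1/n)$ for every $r>1$. The estimate of section 8.2 requires $r>1$ for convergence and $r>2$ for this rate.

When $f$ is convex, one may report an average $\sum w_kx^k$, with $\sum w_k=1$, instead of the last iterate. Jensen's inequality bounds its gap by (5.6). The extremal objectives in theorems 5.1 and 6.1 are affine, so (5.6) is the exact worst case of each such averaging rule. Two rules can therefore be compared simply by computing their maximal functions.

## Appendix: the one-sided maximal function

The two facts below are discrete forms of results of Riesz [16] and of Hardy and Littlewood [8]. The notation is that of section 4, with $w(A)=\sum_{k\in A}w_k$.

**Lemma A.1.** *For $s>0$, we have $s\,\lambda(I_s)\leqslant w(I_s)$.*

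**Proof.** We may assume that $I_s$ is not empty. Let $k$ be its least element, and let $l\geqslant k$ be the least index with $\sum_{i=k}^l(w_i-s\lambda_i)>0$. The shorter sums beginning at $k$ are nonpositive. Hence $\sum_{i=j}^l(w_i-s\lambda_i)>0$ for $k\leqslant j\leqslant l$, and so $\{k,\ldots,l\}\subseteq I_s$.

Repeat, starting from the least element of $I_s$ beyond $l$. This partitions $I_s$ into intervals $A$ with $w(A)>s\lambda(A)$. □

**Lemma A.2.** *For $1<q<\infty$ and $p=q/(q-1)$, we have $\|w^*\|_q\leqslant p\,\|w/\lambda\|_q$.*

**Proof.** By lemma A.1 and Hölder's inequality,

$$\begin{aligned}\|w^*\|_q^q&=q\int_0^\infty s^{q-1}\lambda(I_s)\,ds\leqslant q\int_0^\infty s^{q-2}w(I_s)\,ds\\&=p\sum_kw_k(w_k^*)^{q-1}\leqslant p\,\|w/\lambda\|_q\|w^*\|_q^{q-1}.\qquad\square\end{aligned}$$
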